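# Imitating Population-Level Markov Dynamics with Gradient Diffusions in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn dynamics from cross-sectional samples commonly assume a reversible diffusion, because exact marginals then identify the drift. We show that this assumption alone places no restriction on what finite samples can look like. In dimension $d\ge2$, every strongly continuous Markov semigroup on densities is a limit of gradient diffusions with fixed noise and smooth, time-independent, confining potentials. Convergence holds in total variation, for every initial density, on bounded time intervals. For a target diffusion with Lipschitz drift and constant isotropic noise, path laws can also be made to converge when $d\ge3$. In the plane, with smooth drift and nonzero noise, this forces the drift to be a gradient. Finally, hiding a fixed circulation in a population that is steady to within $\epsilon$ requires relative entropy of order $1/\epsilon$ from equilibrium, and a planar example attains this order.

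## 1. Motivation

Single-cell assays destroy the cells they measure, so differentiation must be inferred from snapshots of a population. Snapshots cannot reveal everything: a symmetric cloud looks the same whether or not it rotates. Hashimoto, Gifford and Jaakkola (2016) removed this ambiguity by assuming that the drift is the gradient of a potential, the epigenetic landscape. They proved that sufficiently rich exact marginals determine the potential, and fitted it with a recurrent network under an entropic regularizer.

A natural next step is to turn identifiability into a statistical guarantee. One would like a test of the landscape hypothesis, or error bars for cell fates that are narrower because rotation has been excluded. We show that reversibility alone gives neither. A fixed landscape can imitate rotations, jumps and other noise levels, for all initial densities at once.

We make three contributions.

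- We determine the closure of the gradient diffusions among strongly continuous Markov semigroups on densities. For $d\ge2$ it is the whole class (Thm. 1). Over the landscapes we consider, which obey no uniform bounds, the worst-case risk of estimating a fate from snapshots is therefore the same as without the gradient assumption (Cor. 1).
- We find the dimension at which the imitation extends to continuous trajectories. For Lipschitz drift and constant isotropic noise it does so when $d\ge3$ (Thm. 2). For smooth non-gradient drift and nonzero noise it cannot when $d=2$ (Thm. 3).
- We show that the relative entropy constraint of Hashimoto et al. does exclude hidden circulation in a nearly steady population, and find the sharp order of the constraint needed (Thms. 4 and 5).

## 2. Prior work

### 2.1. Population level inference

Weinreb et al. (2018) discuss the ambiguities of snapshot data. Lavenant et al. (2024) extend identifiability to time-dependent potentials, and Guan et al. (2026) to an unknown noise level. Our results are consistent with these theorems, which concern exact marginals.

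It is well known that a *time-dependent* gradient can reproduce *one* sufficiently regular curve of marginals. Nguyen and Malysheva (2026) state this and argue that time-independence restores falsifiability. Yu and Li (2026) note that gradient drifts cannot approximate a circulating drift uniformly. We show that a single time-independent potential nevertheless approximates the whole semigroup.

### 2.2. Limits of reversible processes

The closest result we know is due to Camar-Eddine and Seppecher (2002). In dimension at least three, the Mosco closure of isotropic diffusion energies is the set of Dirichlet forms. We borrow from that literature the idea of joining distant regions by thin fibers. Their limits are symmetric with respect to a fixed measure. Ours need not be symmetric with respect to any measure, and they exist in the plane. The use of the planar maximum principle in Thm. 3 has a precedent in two-dimensional homogenization (Briane & Casado-Díaz, 2008).

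Peletier and Schlottke (2022) obtain a one-way jump between two states as a limit of double-well diffusions. On a fixed finite state space, limits of detailed-balance chains can have such one-way steps, but no cycle containing one (Gorban & Yablonsky, 2011).

### 2.3. Stochastic thermodynamics

Raz et al. (2016) mimic nonequilibrium steady states by time-periodic driving. Wolpert et al. (2019) use hidden states to enlarge what time-dependent master equations can implement. We also use hidden states, but store them in the fine spatial position of a particle and use no driving. Encoding a random future in an initial position is the classical device of symbolic dynamics.

## 3. Population-level dynamics

Let $\mathcal G$ be the set of smooth $\Psi:\mathbb R^d\to\mathbb R$ such that $\Psi(x)-|x|^2$ is constant outside a compact set. The **gradient diffusion** $X^\Psi$ solves

$$dX_t=-\nabla\Psi(X_t)\,dt+\sqrt2\,dW_t. \tag{1}$$

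Any other fixed positive noise level reduces to this one by rescaling time and $\Psi$. The process is reversible with respect to the density $\pi_\Psi\propto e^{-\Psi}$. If $X_0$ has density $f$, we write $P^\Psi_tf$ for the density of $X_t$. The norm $\|\cdot\|$ is the $L^1$ norm, or the total mass of the variation of a signed measure.

**Definition 1 (Population dynamics).** *A population dynamics is a strongly continuous semigroup $(S_t)_{t\ge0}$ of linear operators on $L^1(\mathbb R^d)$ that map probability densities to probability densities.*

Examples include the marginal evolution of

$$dX_t=\mu(X_t)\,dt+\sqrt{2\sigma^2}\,dW_t,\qquad \mu\text{ Lipschitz},\quad\sigma\ge0. \tag{2}$$

Indeed, for each noise path the map $X_0\mapsto X_t$ is bi-Lipschitz, with constants tending to one as $t\to0$.

The **resolvent** of $S$ is $R=\int_0^\infty e^{-t}S_t\,dt$, and that of $P^\Psi$ is $R^\Psi$. We use the Trotter–Kato theorem (Engel & Nagel, 2000, Thm. III.4.8). For strongly continuous contraction semigroups, strong convergence of these resolvents is equivalent to strong convergence of the semigroups, uniformly on bounded time intervals.

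## 4. Limits of gradient diffusions

Section 4.1 realizes an arbitrary finite Markov chain by a landscape. Section 4.2 deduces the result for populations, and section 4.3 turns to trajectories.

### 4.1. Finite chains

**Proposition 1 (Realizing a chain).** *Let $d\ge2$. Let $Q_1,\dots,Q_k$ be distinct cubes of a grid of mesh $\delta$, with uniform densities $u_i$. Let $G$ be the generator of a Markov chain on $\{1,\dots,k\}$, and let $0<\epsilon<1/2$. There is $\Psi\in\mathcal G$ with the following properties.*

*(a) For every $i$, $\big\|R^\Psi u_i-\sum_j(I-G)^{-1}_{ij}u_j\big\|\le\epsilon$.*

*(b) Suppose $d\ge3$. For each $i$, let $\xi$ be the chain started at $i$, viewed as moving between cube centers. It can be coupled with $X^\Psi$ started from $u_i$ so that, with probability at least $1-\epsilon$, for all $t\le1/\epsilon$ the point $X^\Psi_t$ is within $3\sqrt d\,\delta$ of the convex hull of $\{\xi_s:|s-t|\le\epsilon\}$.*

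We cut each cube into thin boxes, each labeled by a future itinerary of the chain. A particle drifts along its box and then falls down a steep tube into the box labeled by the rest of its itinerary. It always moves downhill, although the sequence of cubes it visits may cycle.

Fix a small $\beta\in(0,1/8)$, and put $L=(1-\beta)\delta$ and $\eta=\beta\delta/12$. We next choose a speed $v$, then the geometry, and last a steepness $N$. In this subsection $C$ depends only on $d$, and $o(1)$ refers to $N\to\infty$.

**Motion along a box.** Fix a smooth $\varphi:\mathbb R\to\mathbb R$ that vanishes on $[0,L]$, has $\varphi'<0$ elsewhere, and is affine near $\pm\infty$. Consider

$$ds_t=(v-N\varphi'(s_t))\,dt+\sqrt2\,dW_t,\qquad s_0=-\eta/2. \tag{3}$$

Let $\tau_N$ be the hitting time of $L+\eta$, and put $\ell=L/v$.

**Lemma 1.** *For all large $v$ we have $\ell\le\beta$ and the following.*

*(i) The expected occupation density of (3) before $\tau_N$ is at most $1/v$, and its mass outside $[0,L]$ is $o(1)$.*

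*(ii) $E|\tau_N-\ell|\le6\beta\ell+o(1)$.*

*(iii) Along a subsequence of $N$, $Ee^{-\tau_N}\to\theta$, where $(1-4\beta)\ell\le1-\theta\le\ell$.*

*Proof.* By the scale and speed formula, the occupation density at $s<L+\eta$ is

$$\int_{\max(s,s_0)}^{L+\eta}e^{-v(r-s)}e^{N(\varphi(r)-\varphi(s))}\,dr.$$

The second factor is at most one, and tends to zero if $s\notin[0,L]$. Dominated convergence gives (i), and hence $E\tau_N\le\ell+o(1)$.

The process must pass through $\beta L$. So $\tau_N$ dominates the exit time from $(0,L)$ of $\beta L+vt+\sqrt2W_t$. That time, divided by $\ell$, tends in probability to $1-\beta$ as $v\to\infty$. Thus for large $v$ we have $E(\ell-\tau_N)_+\le3\beta\ell$ for all $N$, which gives (ii). Finally, (iii) follows from

$$(1-\beta)\min(\tau_N,\ell)\le1-e^{-\tau_N}\le\tau_N.\qquad\square$$

We keep $N$ in this subsequence and put $a=(1-\theta)/\theta$, so that $|a-\ell|\le4\beta\ell$. We take $v$ large enough that $\Lambda=I+aG$ is a stochastic matrix. Then

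$$\sum_{j\ge0}(1-\theta)\theta^j\Lambda^j=(I-G)^{-1}. \tag{4}$$

**Boxes.** Fix an integer $M\ge1/(\beta^2\ell)$. A *word* is a sequence $\omega=(i_0,\dots,i_m)$ with $0\le m<M$ and positive weight $p(\omega)=\Lambda_{i_0i_1}\cdots\Lambda_{i_{m-1}i_m}$. For given $i_0$ and $m$, the weights sum to one.

Cut every cube in the same way into congruent columns parallel to $e_1$, of width at most $\beta\ell$. Slice each column of $Q_i$ in the $x_2$ direction into boxes, one for each word starting at $i$, with relative volumes $p(\omega)/M$.

A *label* $c=(\omega,z)$ consists of a word and a column index. We call its box the *tile* of $c$, write $u_c$ for the uniform density on the tile, and put $m(c)=m$. If $m(c)\ge1$, the *successor* $c^+$ is obtained by deleting the first letter. The edges $c\to c^+$ form a forest.

Shrink each tile about its center by the factors $1-\beta/2$ and $1-\beta$ to obtain its closed *housing* and its *core*. Use translated coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ in which the core is $[0,L]\times B_c$, with $B_c$ centered at zero. The housing has $-3\eta\le s\le L+3\eta$. Define entry and exit gates

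$$I_c=\{-\eta/2\}\times B_c,\qquad O_c=\{L+\eta\}\times B_c.$$

**Arcs.** For each $c$ with a successor, choose $y_c\in\operatorname{int}B_{c^+}$, using distinct points for labels with the same successor. Join the point $(L+3\eta,0)$ of housing $c$ to the point $(-3\eta,y_c)$ of housing $c^+$ by a smooth embedded arc. We require the arcs to be disjoint, to meet housings only at their endpoints, and to run in direction $e_1$ near both ends.

This is possible even in the plane. Attach short straight stubs at all endpoints, and add the arcs one at a time. Since the edges form a forest, the set already drawn is a finite disjoint union of contractible, piecewise smooth compact sets. By Alexander duality its complement is connected for $d\ge2$, so the next two stubs can be joined.

For $d\ge3$ we choose the arcs more carefully. Extend the stubs to the faces of their cubes. Join them along the faces of the grid cubes that meet the segment between the two cube centers. These faces avoid all housings. By general position, a small perturbation makes the arcs smooth, embedded and disjoint. Each then lies within $2\sqrt d\,\delta$ of its segment.

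**The potential.** Choose the following smooth functions.

- $A_c(y)\ge0$ is a sum of convex functions of the separate coordinates, has bounded Hessian, and vanishes exactly on $B_c$.
- $V_c(y)\ge0$ has compact support in $\operatorname{int}B_c$, and equals $|y-y_{c'}|^2$ near $y_{c'}$ for each predecessor $c'$ of $c$.
- $\chi$ is nondecreasing, vanishes exactly on $(-\infty,\eta]$, and equals one on $[2\eta,\infty)$.

Fix $h>\varphi(-3\eta)-\varphi(L+3\eta)$. Near housing $c$, set

$$\Phi=m(c)h+\varphi(s)+A_c(y)+\kappa\chi(s-L)|y|^2+\kappa\chi(-s)V_c(y), \tag{5}$$

where $\kappa$ is chosen below.

Surround the arcs by disjoint closed tubes of radius $r_0$ that meet the housings only in their end discs. Take $r_0$ so small that, near those discs, the $y$-dependent part of (5) is $\kappa$ times the squared distance to the axis of the tube. In each tube, set

$$\Phi=F_c(\zeta)+\kappa r^2.$$

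Here $r$ is the distance to the arc and $\zeta$ is the arclength of the nearest point on it. By the choice of $h$, we can take $F_c'<0$ while matching (5) near both ends. Now fix $\kappa$ with

$$\kappa r_0^2>\varphi(L+\eta)-\varphi(L+3\eta). \tag{6}$$

Extend $\Phi$ from a neighborhood of the housings and tubes to a smooth compactly supported function. Let $\Psi_0\in\mathcal G$ equal $-vx_1$ on a ball containing all of them. Our potential is

$$\Psi_N=N\Phi+\Psi_0\in\mathcal G.$$

**Lemma 2 (Routing).** *Let $m(c)\ge1$. Started anywhere in $O_c$, the flow $\dot x=-\nabla\Phi(x)$ crosses the relative interior of $I_{c^+}$ transversally within a bounded time. Until then it stays in the two housings and their tube.*

*Proof.* On $[L+\eta,L+3\eta]\times B_c$ we have $\dot y=-2\kappa\chi(s-L)y$, so $y$ remains in $B_c$. Also $\dot s>0$ at $s=L+\eta$. This region has no critical point. If $\chi(s-L)y\ne0$ then $\nabla_y\Phi\ne0$, and otherwise $\partial_s\Phi=\varphi'<0$. So the flow leaves in bounded time through $s=L+3\eta$. Since $\Phi$ decreases along the flow, (6) gives $|y|<r_0$ there.

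In the tube, $\nabla\zeta$ is orthogonal to $\nabla r^2$. Hence $r$ does not increase, and $\zeta$ increases at a rate bounded below.

In the next housing, for $-3\eta\le s\le-\eta/2$,

$$\dot s=-\varphi'(s)+\kappa\chi'(-s)V_{c^+}(y)\ge-\varphi'(s)>0.$$

The velocity $\dot y$ vanishes on $\partial B_{c^+}$, so $y$ stays in the interior. $\square$

**Lemma 3 (One visit).** *Let $m(c)\ge1$. Start $X=X^{\Psi_N}$ at a point $x$ in $I_c$ or in the core of $c$, and let $\tau$ be the hitting time of $I_{c^+}$. The following hold uniformly in $x$.*

*(i) With probability $1-o(1)$, until $\tau$ the process stays in any prescribed neighborhood of the two housings and their tube.*

*(ii) Up to an error tending to zero in probability, $\tau$ has the law of $\tau_N$ if $x\in I_c$, and is stochastically smaller if $x$ is in the core.*

*(iii) If $x\in I_c$, then*

$$\Big\|E\int_0^\tau e^{-t}\delta_{X_t}\,dt-(1-\theta)u_c\Big\|\le C\beta\ell+o(1).$$

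*Proof.* In the part of the housing with $-\eta\le s\le L+\eta$, the potential separates. Until it leaves that part, $X$ agrees with a pair $(s_t,y_t)$ of independent processes. The first obeys the equation in (3), and

$$dy_t=-N\nabla A_c(y_t)\,dt+\sqrt2\,dW'_t.$$

The time at which $s_t$ reaches $L+\eta$ has the law of $\tau_N$, or is stochastically smaller for a start in the core. In particular it has bounded mean.

On a bounded time interval, the probability that $s_t$ reaches $-\eta$, or that $y_t$ leaves a given neighborhood of $B_c$, tends to zero. Either event requires one coordinate to cross a fixed interval against a drift of order $N$. So with probability $1-o(1)$, $X$ leaves the separated part within $o(1)$ of $O_c$.

From that moment, measure time in units of $1/N$. The drift becomes $-\nabla\Phi+O(1/N)$, and the noise has size $O(N^{-1/2})$. By Gronwall's inequality, the process follows the flow of Lemma 2 uniformly on bounded intervals, in probability. It therefore hits $I_{c^+}$ after a further time $O(1/N)$, with probability $1-o(1)$. This proves (i) and (ii).

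It also shows that the measure in (iii) is within $o(1)$ of

$$\int_0^\infty e^{-t}\,P(s_t\in\cdot\,,\ t<\tau_N)\otimes P(y_t\in\cdot)\,dt. \tag{7}$$

Since $A_c$ is convex, reflection coupling (Lindvall & Rogers, 1986) makes the distance between two copies of $y_t$ a Brownian motion of variance $8t$ with nonpositive drift, until they meet. Copies started at $y$ and $y'$ thus fail to meet by time $t$ with probability at most $|y-y'|/\sqrt t$.

The invariant law of $y_t$ is proportional to $e^{-NA_c}$. It converges to the uniform law on $B_c$ in total variation and in first moment. As $\operatorname{diam}B_c\le C\beta\ell$, replacing the second factor in (7) by this uniform law costs at most $C\beta\ell+o(1)$.

The remaining measure in $s$ has density at most $1/v$, mass $1-\theta+o(1)$, and mass $o(1)$ outside $[0,L]$. By Lemma 1(iii), it is within $8\beta\ell+o(1)$ of $1-\theta$ times the uniform law on $[0,L]$. Finally, the uniform density on the core is within $2d\beta$ of $u_c$. $\square$

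*Proof of Proposition 1.* Start in the core of $c$. Let $c_0=c,c_1,\dots,c_{m(c)}$ be the successive labels. Put $\tau^{(0)}=0$, and let $\tau^{(j)}$ be the first hit of $I_{c_j}$ after $\tau^{(j-1)}$.

(a) By Lemma 3 and the strong Markov property, for $1\le j\le m(c)$,

$$\theta^j-o(1)\le Ee^{-\tau^{(j)}}\le\theta^{j-1}+o(1).$$

The first visit contributes mass at most $\beta+o(1)$ to the discounted occupation measure. Sum Lemma 3(iii) over the later visits, using $\ell\le2(1-\theta)$ and $\theta\ge1-\beta$. The discounted occupation measure up to $\tau^{(m(c))}$ is then within $C\beta+o(1)$ of

$$\nu_c=\sum_{j<m(c)}(1-\theta)\theta^ju_{c_j}.$$

Let $\nu$ be the average of $\nu_c$ over the tiles in $Q_i$, weighted by volume. Cores fill all but a fraction $d\beta$ of each tile. So $R^{\Psi_N}u_i$ dominates a positive measure within $C\beta+o(1)$ of $\nu$.

The words that start at $i$ and become $\omega'$ after $j$ deletions have total weight at most $(\Lambda^j)_{ii'}\,p(\omega')$, where $i'$ is the first letter of $\omega'$. Column indices are preserved. Hence, pointwise,

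$$\nu\le\sum_{j\ge0}(1-\theta)\theta^j\sum_{i'}(\Lambda^j)_{ii'}u_{i'}=\sum_{i'}(I-G)^{-1}_{ii'}u_{i'},$$

by (4). Under volume weighting, $m(c)$ is uniform on $\{0,\dots,M-1\}$. So $\nu$ has mass $1-M^{-1}\sum_{m<M}\theta^m\ge1-\beta$.

Both functions in (a) are probability densities, so they differ by at most $C\beta+o(1)$. Take $\beta$ small and then $N$ large.

(b) Put $J=\lceil2/(\epsilon a)\rceil$. Except with probability $d\beta+J/M\le C\beta/\epsilon$, the starting point lies in a core with $m(c)\ge J$. Conditionally on this, $(i_0,\dots,i_J)$ is a Markov chain with matrix $\Lambda$.

Let $\xi$ follow this sequence at the times $t_j$ of an independent Poisson process of rate $1/a$. Continue it independently after $J$ steps, and sample it independently on the exceptional event. Its generator is $(\Lambda-I)/a=G$.

By Lemmas 1(ii) and 3(ii), up to an error tending to zero in probability, $\max_{j\le J}|\tau^{(j)}-ja|$ is bounded by a variable of mean at most $C\ell+CJ\beta\ell\le C\beta/\epsilon$. Doob's inequality gives

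$$E\max_{j\le J}|t_j-ja|^2\le4Ja^2\le C\beta/\epsilon.$$

For small $\beta$ and large $N$, we have $a\le\epsilon/4$, and the following hold together with probability at least $1-\epsilon$:

- Both clocks are within $\epsilon/4$ of $ja$ for all $j\le J$. In particular $\tau^{(J)}>1/\epsilon$.
- During each $[\tau^{(j)},\tau^{(j+1)}]$ with $j<J$, the process stays within $3\sqrt d\,\delta$ of the segment from $\xi_{t_j}$ to $\xi_{t_{j+1}}$. This follows from Lemma 3(i) and the choice of arcs.

Every time in that interval is within $\epsilon$ of both $t_j$ and $t_{j+1}$, which proves (b). $\square$

### 4.2. Population observations

**Theorem 1 (Gradient diffusions are dense).** *Let $d\ge2$ and let $S$ be a population dynamics. There are $\Psi_n\in\mathcal G$ such that, for every $f\in L^1(\mathbb R^d)$ and $T<\infty$,*

$$\sup_{t\le T}\|P_t^{\Psi_n}f-S_tf\|\to0.$$

*Proof.* Take the dyadic cubes $Q_i$ of side $2^{-r}$ in $[-2^r,2^r]^d$. Define

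$$E_rf=\sum_i\Big(\int_{Q_i}f\Big)u_i+\Big(\int_{\mathbb R^d\setminus\bigcup_iQ_i}f\Big)u_1.$$

These operators preserve densities and converge strongly to the identity. For $q>0$, define a stochastic matrix $\Pi$ by $E_rS_{1/q}u_i=\sum_j\Pi_{ij}u_j$, and put $G=q(\Pi-I)$. The operator

$$R_{q,r}=\sum_{j\ge0}\frac{q^j}{(1+q)^{j+1}}(E_rS_{1/q})^jE_r$$

sends $u_i$ to $\sum_j(I-G)^{-1}_{ij}u_j$.

As $r\to\infty$, it converges strongly to $\sum_jq^j(1+q)^{-j-1}S_{j/q}$. As $q\to\infty$, these weights on the points $j/q$ converge weakly to $e^{-t}dt$. By strong continuity, the sum converges strongly to $R$.

Proposition 1(a) gives $\Psi$ such that, for every density $f$,

$$\|R^\Psi f-R_{q,r}f\|\le\epsilon+\|f-E_rf\|.$$

Fix a dense sequence of densities. Taking $q$ large, then $r$ large, then $\epsilon$ small, we obtain $\Psi_n$ with $\|R^{\Psi_n}f-Rf\|\le1/n$ for the first $n$ of them. All the resolvents are contractions, so $R^{\Psi_n}\to R$ strongly. The Trotter–Kato theorem completes the proof. $\square$

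Alternating the semigroup with multiplication by indicator functions shows that the probabilities $P(X_{t_1}\in A_1,\dots,X_{t_k}\in A_k)$ also converge. So the imitation survives tracking individual cells at finitely many times with finite resolution.

The condition $d\ge2$ is necessary. Diffusions on the line preserve stochastic order, and so do their limits. The population dynamics that jumps from $x$ to $-x$ at unit rate does not. It sends mass from $[2,3]$ below $-2$, but sends none there from $[1,2]$.

### 4.3. Trajectory observations

In the plane our tubes may need long detours, which a continuously observed trajectory would expose. A third dimension removes the need for them.

**Theorem 2 (Path convergence).** *Let $d\ge3$ and let $S$ come from (2). The potentials in Thm. 1 can be chosen so that, for every initial density, the law of $X^{\Psi_n}$ converges weakly to that of $X$ on $C([0,\infty);\mathbb R^d)$.*

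*Proof.* We keep the preceding notation. Fix a density $f$, and start $X$ from $f$.

For fixed $q$, the operators $E_rS_{1/q}$ converge strongly to $S_{1/q}$. Testing against products of bounded uniformly continuous functions shows that the $\Pi$-chain on cube centers, started according to $E_rf$, converges in finite-dimensional distributions to $(X_{j/q})_{j\ge0}$.

Let $\mathcal N$ be an independent Poisson process of rate $q$. For large $r$, Skorokhod's representation couples the $G$-chain $\xi_t$ to be uniformly close to $X_{\mathcal N_t/q}$ on any given bounded interval, with high probability. For large $q$, the latter process is likewise close to $X_t$.

Glue this coupling to the one in Proposition 1(b). The paths of $X$ are locally uniformly continuous. So for large $r$ and small $\epsilon$, the process $X^\Psi$ started from $E_rf$ is uniformly close to $X$ on the given interval, with high probability.

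Changing the initial density changes a path law by at most the $L^1$ distance between the densities. The diagonal choice in Thm. 1 therefore gives convergence for every $f$. $\square$

No construction can do this in the plane.

**Theorem 3 (Planar rigidity).** *Let $d=2$, and let $X$ solve (2) with $\mu$ smooth and $\sigma>0$. Suppose $\Psi_n\in\mathcal G$ and, for every initial density, the path law of $X^{\Psi_n}$ converges weakly to that of $X$. Then $\mu$ is a gradient.*

*Proof.* We prove a Harnack inequality that is uniform in $n$, and use it to pass Kolmogorov's cycle criterion to the limit. Call $h$ *$n$-harmonic* if $\Delta h=\nabla\Psi_n\cdot\nabla h$.

*Step 1.* Fix a point $z$ and write $D_r$ for the disc of radius $r$ about it. Fix $R,\epsilon>0$. We claim that for all small $r$, and then all large $n$, every positive function that is $n$-harmonic near $\overline{D_R}$ satisfies

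$$\sup_{D_r}h\le(1+\epsilon)\inf_{D_r}h. \tag{8}$$

Fix a smooth curve in $\{1<|x|<2\}$ that starts at radius $3/2$, goes once around the origin, and crosses itself transversally. Every path in a small open uniform neighborhood of this curve contains a loop surrounding the unit disc. Call a rotated and rescaled copy of such a path, centered at $z$, a *lasso*.

By the support theorem, Brownian scaling and Girsanov's theorem, $X$ started at radius $3\varrho/2$ draws a lasso in $D_{2\varrho}\setminus\overline{D_\varrho}$ before leaving this annulus with probability at least some $c>0$. The bound is uniform in $\varrho\le R/2$.

Start $X^{\Psi_n}$ uniformly in $D_r$, and define two probabilities:

- $p_1$, that it draws a lasso around $D_{R/2}$ before leaving $D_R$;
- $p_2$, that it draws a lasso around $D_r$ before leaving $D_{R/2}$.

Both events are open in path space. The portmanteau theorem gives $\liminf_np_1\ge c$. Applying the strong Markov property to $X$ in successive dyadic annuli also gives $\liminf_np_2\to1$ as $r\to0$.

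If $h(x)>\lambda$, the maximum principle shows that the component of $\{h>\lambda\}$ containing $x$ reaches the boundary of the outer disc. Any lasso around $x$ must meet this component. Let $\bar h$ be the average of $h$ on $D_r$, and let $K=\sup_{D_{R/2}}h$. Optional stopping, applied to $h$ in $D_R$ and to $h$ and $K-h$ in $D_{R/2}$, gives

$$\bar h\ge p_1K,\qquad \bar h\ge p_2\sup_{D_r}h,\qquad K-\bar h\ge p_2\big(K-\inf_{D_r}h\big).$$

Thus on $D_r$,

$$1-\frac{1/p_2-1}{p_1}\le \frac h{\bar h}\le\frac1{p_2},$$

which proves (8).

*Step 2.* Fix a disc $\Omega$ with exit time $\tau$. The Green kernel of $X^{\Psi_n}$ in $\Omega$ has the form $g_n(x,y)e^{-\Psi_n(y)}$. Here $g_n$ is positive, symmetric, and $n$-harmonic in each variable off the diagonal. For discs $A,B\subset\Omega$, put

$$\Gamma_n(A,B)=\int_AE_x\int_0^\tau 1_B(X^{\Psi_n}_t)e^{-(\tau-t)}\,dt\,dx .$$

By the Markov property,

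$$\Gamma_n(A,B)=\int_A\int_Bg_n(x,y)e^{-\Psi_n(y)}k_n(y)\,dy\,dx,\qquad k_n(y)=E_ye^{-\tau}.$$

The time integral is a functional of the path that is bounded by one and continuous at almost every path of $X$. Hence

$$\Gamma_n(A,B)\to\int_A\int_Bg(x,y)k(y)\,dy\,dx,$$

where $g$ is the Green kernel of $X$ in $\Omega$ and $k(y)=E_ye^{-\tau}$ for $X$. By elliptic regularity, $k$ is positive and continuous, and so is $g$ off the diagonal.

Take distinct $x,y,z\in\Omega$ and small discs $A_1,A_2,A_3$ around them. By (8), for large $n$, $g_n$ varies by a factor of at most $(1+\epsilon)^2$ on each $A_i\times A_j$ with $i\ne j$. By symmetry of $g_n$, the ratio

$$\frac{\Gamma_n(A_1,A_2)\,\Gamma_n(A_2,A_3)\,\Gamma_n(A_3,A_1)}{\Gamma_n(A_2,A_1)\,\Gamma_n(A_3,A_2)\,\Gamma_n(A_1,A_3)}$$

lies between $(1+\epsilon)^{-6}$ and $(1+\epsilon)^6$. Let $n\to\infty$, shrink the discs, and let $\epsilon\to0$. We obtain

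$$g(x,y)g(y,z)g(z,x)=g(y,x)g(z,y)g(x,z).$$

*Step 3.* Fix $z$ and put $m(x)=g(z,x)/g(x,z)$. The last identity says that $m(x)g(x,y)$ is symmetric.

Let $\mathcal L=\sigma^2\Delta+\mu\cdot\nabla$. Every $\phi\in C_c^\infty(\Omega\setminus\{z\})$ equals $-\int g(\cdot,y)\mathcal L\phi(y)\,dy$. It follows that $\int m\phi\,\mathcal L\psi=\int m\psi\,\mathcal L\phi$ for such functions.

Taking $\phi=1$ near the support of $\psi$ gives $\int m\mathcal L\psi=0$. Applying this to a product gives

$$\int m\phi\,\mathcal L\psi=-\sigma^2\int m\nabla\phi\cdot\nabla\psi.$$

Now take $\psi=x_j$ near the support of $\phi$. This shows that $\sigma^2\nabla m=m\mu$ weakly, so $\mu=\sigma^2\nabla\log m$ on $\Omega\setminus\{z\}$. Since $\Omega$ and $z$ are arbitrary, $\mu$ is curl-free on $\mathbb R^2$. $\square$

## 5. Inference

We now draw the consequences for statistical procedures, and for the model class and regularizer of Hashimoto et al.

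### 5.1. Tests, estimators and intervals

A *snapshot experiment* is a finite list of densities $f_j$ and times $t_j$, with repetitions allowed. Its data are independent draws from the $S_{t_j}f_j$. Given a density $f$, Borel sets $A,B$ and a time $t$, define the *fate probability*

$$\mathcal F(S)=P(X_0\in A,\ X_t\in B)=\int_BS_t(1_Af).$$

**Corollary 1 (No uniform gain from reversibility).** *Fix $d\ge2$ and a snapshot experiment.*

*(i) A test that rejects with probability at most $\alpha$ under every $\Psi\in\mathcal G$ does so under every population dynamics.*

*(ii) For any estimator $\hat{\mathcal F}\in[0,1]$, the supremum of $E|\hat{\mathcal F}-\mathcal F|$ over $\mathcal G$ equals its supremum over all population dynamics.*

*(iii) A closed confidence interval for $\mathcal F$ with coverage at least $1-\alpha$ over $\mathcal G$ has that coverage over all population dynamics.*

*Proof.* Given $S$, take $\Psi_n$ from Thm. 1. The law of the data converges in total variation, and $\mathcal F_n=\mathcal F(P^{\Psi_n})\to\mathcal F(S)$. This proves (i) and (ii).

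For (iii), under $S$ the interval contains $\mathcal F_n$ with probability at least $1-\alpha-o(1)$. So with probability at least $1-\alpha$ it contains $\mathcal F_n$ for infinitely many $n$, and hence contains the limit. $\square$

Part (iii) matters even when the truth is a simple landscape. Take $\Psi=|x|^2$ in the plane, the nonstationary population $f=N(0,I)$, and $A=B=\{x_1>0\}$. The coordinates at times $0$ and $t>0$ are positively correlated Gaussians, so $\mathcal F>1/4$.

Adding a rotation of angular speed $\pi/t$ leaves every marginal of this population unchanged and replaces $\mathcal F$ by $1/2-\mathcal F$. An interval as in (iii), built from snapshots of this population, therefore has length at least $2\mathcal F-1/2$ with probability at least $1-2\alpha$. This holds for any number of cells and time points.

### 5.2. Recurrent networks

Hashimoto et al. use potentials of the form

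$$\Psi(x)=\sum_kg_k\log\big(1+e^{w_k\cdot x+b_k}\big). \tag{9}$$

The resulting network has tied weights, which force its drift to be a gradient. In continuous time and at unrestricted width, this costs no approximation power.

**Corollary 2 (Universality of the network).** *Thms. 1 and 2 hold with every $\Psi_n$ a finite sum of the form (9).*

*Proof.* Take $\Psi_n$ from either theorem. Choose a ball that $X^{\Psi_n}$, started anywhere in $\{|x|\le n\}$, leaves before time $n$ with probability at most $1/n$.

Networks with a smooth nonpolynomial activation are dense in $C^1$ on compact sets (Pinkus, 1999, Thm. 4.1). So some potential (9) has gradient within $1/n$ of $\nabla\Psi_n$ on this ball. By Girsanov's theorem, the two path laws, stopped on leaving the ball or at time $n$, have relative entropy at most $1/(4n)$. By Pinsker's inequality, the unstopped laws on $[0,n]$ differ by $o(1)$ in total variation, for every initial density. $\square$

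### 5.3. Entropic regularization

Hashimoto et al. also constrain the relative entropy of the final population with respect to $\pi_\Psi$ (their Eq. 6). For a steady observed population $\rho$, this is a bound on $D(\rho\|\pi_\Psi)$. Such a bound does limit circulation, even when it is large.

Let $X^\Psi_0\sim\rho$. Define the *time asymmetry* $\mathcal A_t$ as half the $\|\cdot\|$-distance between the laws of $(X_0,X_t)$ and $(X_t,X_0)$.

**Theorem 4 (Cost of hidden circulation).** *In every dimension, for $\Psi\in\mathcal G$, $t>0$, and any density $\rho$ with $D(\rho\|\pi_\Psi)\le H$,*

$$\mathcal A_t^3\le32\,(H+3)\,\|P^\Psi_t\rho-\rho\|.$$

*Proof.* Write $h=\rho/\pi_\Psi$ and $\epsilon=\|P_t^\Psi\rho-\rho\|$. Let $\gamma$ be the equilibrium law of $(X_0,X_t)$, which is symmetric. Then

$$\mathcal A_t=\int(h(x)-h(y))_+\,d\gamma.$$

For each $\lambda>0$, symmetry also gives

$$\int_{h(x)>\lambda\ge h(y)}(h(x)-h(y))\,d\gamma=P(h(X_0)>\lambda)-P(h(X_t)>\lambda)\le\frac\epsilon2. \tag{10}$$

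Assume $\mathcal A_t>0$. Put $\eta=\mathcal A_t/4$, $\lambda_k=\eta e^{k\eta}$ and $K=\lceil(H+2)/\eta^2\rceil$, so that $\log\lambda_K\ge(H+1)/\eta$. Split the pairs with $h(x)>h(y)$ into four groups.

- Pairs with $h(x)\le\lambda_0$ contribute at most $\eta$.
- Pairs with $h(x)>\lambda_K$ contribute at most $\eta$, by Markov's inequality and $\int\rho\log_+h\le H+1$.
- Pairs with both values in one interval $(\lambda_k,\lambda_{k+1}]$ satisfy $h(x)-h(y)\le\eta h(x)$. Together they contribute at most $\eta$.
- The remaining pairs are separated by some $\lambda_k$ with $k<K$. By (10) they contribute at most $K\epsilon/2$.

Hence $\eta\le K\epsilon/2\le(H+3)\epsilon/(2\eta^2)$. $\square$

At a fixed asymmetry, the population must therefore move by at least order $1/H$. A spiral channel shows that this order cannot be improved.

**Theorem 5 (Sharpness in $H$).** *Let $\rho$ be uniform on $\{1<|x|<2\}\subset\mathbb R^2$, let $\vartheta$ be the polar angle, and fix $T\ge1$. There is a constant $C$ such that, for all large $H$, some $\Psi\in\mathcal G$ satisfies*

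$$D(\rho\|\pi_\Psi)\le H,\qquad\sup_{t\le T}\|P_t^\Psi\rho-\rho\|\le\frac CH,\qquad \mathcal A_1\ge E\sin\big(\vartheta(X_1)-\vartheta(X_0)\big)\ge\frac16.$$

*Proof.* Put $w=3/H$, write $x=e^{u+i\vartheta}$, and set

$$s=\frac{\vartheta-wu}{1+w^2},\qquad p=u+w\vartheta.$$

Choose the branch of $\vartheta$ for which $0\le p<2\pi w$. Away from the spiral $p=0$, the functions $s$ and $p$ are harmonic and have orthogonal gradients. Moreover,

$$u=-ws+O(w),\quad\vartheta=s+O(w^2),\quad|\nabla s|^2=\frac{|x|^{-2}}{1+w^2},\quad dx=e^{2u}\,ds\,dp.$$

With $J=[-(\log2)/w,0]$, the set $\{s\in J\}$ differs from the annulus by area $O(w)$.

Choose smooth cutoffs with values in $[0,1]$ as follows.

- $\kappa(s)$ equals one on $J$, and $\tilde\kappa(s)$ equals one on the support of $\kappa$. Both are supported within distance two of $J$ and have bounded $C^2$ norms.
- $\chi(p)$ equals one on $[2w^2,2\pi w-2w^2]$, and $\tilde\chi(p)$ equals one on the support of $\chi$. Both have compact support in $(0,2\pi w)$ and $C^2$ norms $O(w^{-4})$.

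Define

$$e^{-\Psi}=\chi(p)\tilde\kappa(s)e^s+e^{-2/w-|x|^2}. \tag{11}$$

Then $\Psi\in\mathcal G$, $\int e^{-\Psi}=O(1)$, and $\Psi\le2/w+4$ on the annulus. So $D(\rho\|\pi_\Psi)\le2/w+O(1)\le H$ for large $H$.

For $k\in\{0,1\}$, put

$$F_t(s)=\kappa(s)\exp\big(iks-t(k^2+ik)e^{2ws}\big),\qquad f_t=e^{-\Psi}\tilde\chi(p)e^{-s}F_t(s).$$

The Fokker–Planck operator is $\mathcal L^*f=\operatorname{div}(e^{-\Psi}\nabla(e^\Psi f))$. The second term of (11) contributes $O(w^{-4}e^{-1/w})$ to both $f_t$ and $\mathcal L^*f_t$, on a bounded set. Using $\Delta s=0$ and $\nabla s\cdot\nabla p=0$, we get, up to $O(w)$ in $L^1$,

$$f_t=\chi F_t,\qquad \partial_tf_t=\chi\,\partial_tF_t,\qquad\mathcal L^*f_t=\chi\,|\nabla s|^2(F_t''-F_t').$$

For $s\in J$ and $t\le T$,

$$|\nabla s|^2(F_t''-F_t')=-(k^2+ik)e^{2ws}F_t+O(w)=\partial_tF_t+O(w).$$

On the rest of the support these quantities are bounded, and that set has area $O(w)$. Thus $\|\partial_tf_t-\mathcal L^*f_t\|=O(w)$. Duhamel's formula and $L^1$ contraction give, uniformly in $t\le T$,

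$$\Big\|P_t^\Psi(\rho e^{ik\vartheta})-\rho\exp\big(ik\vartheta-t(k^2+ik)|x|^{-2}\big)\Big\|=O(w).$$

The case $k=0$ is the second claim. For $k=1$, integrate against $e^{-i\vartheta}$ and take imaginary parts:

$$E\sin\big(\vartheta(X_1)-\vartheta(X_0)\big)=\int\rho\,e^{-|x|^{-2}}\sin(|x|^{-2})\,dx+O(w).$$

Since $e^{-y}\sin y>0.19$ on $[1/4,1]$, this exceeds $1/6$ for large $H$. The sine is antisymmetric in $(X_0,X_1)$ and bounded by one, so its expectation is at most $\mathcal A_1$. $\square$

The mirror image of this landscape circulates in the opposite direction. Suppose at most $H/(3C)$ cells are drawn from snapshots of this population in $[0,T]$. The two laws of the data are then within $1/3$ in total variation. Any rule for deciding the direction errs with probability at least $1/3$ under one of them.

## 6. Discussion

In two or more dimensions, reversibility identifies dynamics from exact marginals but gives no uniform statistical guarantee beyond the Markov property. Stronger guarantees must rest on quantitative assumptions about the landscape. For circulation in a nearly steady population, a relative entropy bound is such an assumption, and Thms. 4 and 5 give its sharp order.

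Our approximations hold on bounded time intervals and for initial laws with densities. We give no bound on the steepness of the potentials in Thm. 1 or on the width of the networks in Cor. 2. It remains to determine how quickly these must grow for a given smooth target.
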